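\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{physics}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\CO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\re}{\operatorname{Re}}

\title{The Complexity of Globally Optimal Quantum Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of finding a \emph{globally} optimal control for a Schr\"odinger equation on $n$ qubits, when the objective is an expectation value at time $T$ minus $\alpha$ times the energy of the control. Earlier quantum algorithms for this problem find stationary points. The cost of the global optimum is governed by the ratio $\kappa=T/\alpha$. Our algorithm returns an $\epsilon$-optimal control using $2^{\CO(\sqrt\kappa)}$ quantum queries and gates and $2^{\CO(\kappa\log^4 2\kappa)}$ classical operations, each multiplied by a polynomial of fixed degree in $n$, the sparsity, $T$ and $1/\epsilon$. Both exponents are essentially optimal: $2^{\Omega(\sqrt\kappa)}$ queries are necessary, and running time $2^{o(\kappa)}$ would give a subexponential quantum algorithm for 3-SAT. In particular, for a fixed penalty weight the query complexity is $2^{\Theta(\sqrt T)}$. The problem is BQP-hard already at $\kappa=1$.
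\end{abstract}

\section{Introduction}

Quantum optimal control (QOC) asks for the external field that best steers a quantum system toward a goal. It underlies laser control of molecules and pulse design for quantum hardware, and it contains the training of variational circuits as a discrete case. In the basic setting the state obeys
\begin{equation}\label{eq:tdse}
 i\partial_t\ket{\psi}=\big(H_0-u(t)\mu\big)\ket{\psi},\qquad \ket{\psi(0)}=\ket{\psi_0},
\end{equation}
and one looks for a real function $u\in L^2[0,T]$ that maximizes
\begin{equation}\label{eq:J}
 J(u)=\bra{\psi(T)}O\ket{\psi(T)}-\alpha\int_0^T u(t)^2\dd t,\qquad \alpha>0.
\end{equation}

Li and Wang \cite{LW23} posed this problem for fault-tolerant quantum computers, and we use their input model. The matrices $H_0,\mu,O$ are Hermitian, act on $n$ qubits, and have at most $d$ nonzero entries per row. Oracles $\mathcal P_{H_0},\mathcal P_\mu,\mathcal P_O$ return the positions and values of these entries, and an oracle $U_{\psi_0}$ prepares the initial state. Because $J$ is not concave, Li and Wang set the global maximum aside as unrealistic and gave an algorithm for approximate stationary points. A stationary point may be far from optimal. For example, $u=0$ is stationary whenever $\ket{\psi_0}$ is a common eigenvector of $H_0$ and $O$, as in population transfer between energy levels. This paper studies the maximization problem itself.

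\begin{problem}\label{prob}
Assume $\norm{H_0},\norm{\mu},\norm{O}\le1$, $T\ge1$ and $0<\epsilon\le1/2$. Given the four oracles, output a piecewise constant control $u$ with $J(u)\ge J^*-\epsilon$, where $J^*$ is the supremum of $J$ over $L^2[0,T]$.
\end{problem}

There are two obstacles. The state has dimension $2^n$, and the control has about $T$ independent degrees of freedom, so exhaustive search is exponential in $T$. We show that the exponential part of the cost depends only on
\[
 \kappa\coloneqq T/\alpha .
\]
This number measures how strongly one can afford to drive the system: a control that is at least as good as $u=0$ has pulse area $\int|u|\le\sqrt{2\kappa}$. We assume $\kappa\ge1$ throughout.\footnote{If $\kappa<1$, replace $(\mu,u,\alpha)$ by $(\sqrt\kappa\,\mu,\,u/\sqrt\kappa,\,T)$. For matrices that are not normalized, the parameter is $\kappa=\norm{\mu}^2\norm{O}T/\alpha$. The drift enters our bounds only polynomially, through $\norm{H_0}T$.}

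\medskip\noindent
\textbf{Main Contributions.}
We give an algorithm for Problem~\ref{prob} and matching lower bounds. No assumption is made on controllability, on the absence of traps, or on the nondegeneracy of the maximum.

\begin{theorem}[Summarizing Theorems~\ref{thm:main}, \ref{thm:query}, \ref{thm:time} and \ref{thm:bqp}]\label{thm:summary}
There is a quantum algorithm that solves Problem~\ref{prob} with probability at least $2/3$ using
\[
 2^{\CO(\sqrt\kappa)}\,\epsilon^{-\CO(1)}\,\widetilde\CO(dT^2)
\]
queries, $\widetilde\CO(n)$ times as many 1- and 2-qubit gates, and classical time $2^{\CO(\kappa\log^4 2\kappa)}\poly(T,1/\epsilon)$. Moreover:
\begin{enumerate}
\item For each fixed $\gamma\in(0,1]$, $2^{\Omega(\sqrt\kappa)}$ queries are necessary throughout the range $\kappa\le T^{2-\gamma}$, even for $\epsilon=1/4$ and $n,d\le\poly(T)$.
\item No quantum algorithm runs in time $2^{o(\kappa)}\poly(n,d,T,1/\epsilon)$, unless 3-SAT has subexponential-time quantum algorithms.
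\item The problem is BQP-hard for $\kappa=1$ and $\epsilon=1/20$.
\end{enumerate}
\end{theorem}

Thus, for bounded $\kappa$, a quantum computer finds the best pulse in time polynomial in the number of qubits, the duration and the inverse accuracy. A classical computer cannot, unless $\mathrm{BPP}=\mathrm{BQP}$. The number of queries remains polynomial up to $\kappa=\Theta(\log^2T)$ and no further. For fixed $\alpha$ and $\epsilon=1/4$ it is $2^{\Theta(\sqrt T)}$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
 & Output & Queries & Total time\\ \hline
Li and Wang \cite{LW23} & stationary point & polynomial & polynomial\\ \hline
Theorem~\ref{thm:main} & global optimum & $2^{\CO(\sqrt\kappa)}\cdot\poly$ & $2^{\CO(\kappa\log^42\kappa)}\cdot\poly$\\ \hline
Theorems~\ref{thm:query} and \ref{thm:time} & global optimum & $2^{\Omega(\sqrt\kappa)}$ & not $2^{o(\kappa)}\cdot\poly$ (conditional)\\ \hline
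\end{tabular}
\caption{The cost of optimizing \eqref{eq:J}. The degrees of the polynomials do not depend on $\kappa$.}
\label{tab}
\end{table}

The algorithm has three stages.
({\bf i}) The quantum computer measures randomly chosen correlation functions of the \emph{undriven} system. They define a model of dimension $2^{\CO(\sqrt\kappa)}\epsilon^{-4}$ that reproduces $J$ on all relevant controls at once.
({\bf ii}) A classical search produces $2^{\widetilde\CO(\kappa)}$ controls, one of which is close to a maximizer. This is the main step. Roughly, $m$ guessed bits turn a control known to accuracy $r$ into a trajectory known to accuracy $r/\sqrt m$. Through the optimality condition, $m$ further bits give the control to accuracy $\kappa r/m$. The error therefore halves for $m\approx\kappa$.
({\bf iii}) Near a maximizer, all but $\widetilde\CO(\kappa)$ directions are concave and can be eliminated.

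These are asymptotic results with large constants, and the algorithm needs a fault-tolerant device. The time bound is optimal, up to the logarithms in the exponent, as a function of $\kappa$ alone. We do not claim that it is optimal for every pair $(T,\alpha)$.

\medskip\noindent
\textbf{Related work.}
The stationary-point algorithm of \cite{LW23} was extended to open systems and second-order stationary points by He et al.\ \cite{He24}. Whether local search reaches the global optimum is the subject of control landscape theory \cite{RHR04,PT11}, which mainly concerns the objective without a penalty. Lloyd and Montangero \cite{LM14} bound the information that a pulse must carry in terms of the dimension of the reachable set.

Global methods based on polynomial optimization were developed by Marecek and Vala \cite{MV20} and Bondar et al.\ \cite{Bon22}. They work with explicit matrices, and the number of variables grows with the number of pulse parameters. Sakos et al.\ \cite{Sak26} globally optimize circuits with a constant number of parameters. The closest predecessor of stage (i) is the work of Lerch et al.\ \cite{Ler24}. They build Taylor surrogates from quantum measurements, with a worst-case guarantee at constant error when the total rotation angle is bounded. A Taylor surrogate of order $k$ in $K$ parameters has about $K^k$ coefficients, and the required order grows with $\kappa$ and $1/\epsilon$. Our surrogate has size linear in $K$. On the negative side, training variational circuits is NP-hard \cite{BK21}, and an exact discrete version of QOC is undecidable \cite{BP20}. We are not aware of earlier matching bounds for Problem~\ref{prob}.

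We borrow several ideas. Stage (i) combines reachability Gramians of bilinear systems \cite{BD11}, the method of snapshots \cite{Sir87} and quantum subspace expansions \cite{McC17}. Stage (ii) uses exhaustive sampling \cite{AKK99}, Maurey's sparsification \cite{Pis81}, the error analysis of random product formulas \cite{Cam19,CHKT21}, and the $p$-norm perceptron \cite{GLS01}. The perceptron plays the role that mistake bounds play in online learning of quantum states \cite{ACHKN18}. Stage (iii) is a Lyapunov--Schmidt reduction. The lower bounds use clocks in the manner of Feynman and Peres \cite{Per85}.

\medskip\noindent
\textbf{Notation.}
For a function on $[0,1]$, $\norm{\cdot}_p$ is the $L^p$ norm. For a real vector, written in bold, it is the $\ell_p$ norm. For a matrix it is the Schatten norm. Without a subscript, $\norm{\cdot}$ is the Hilbert space norm or the operator norm. We write $[N]=\{1,\dots,N\}$ and often drop the ket around a state vector. Logarithms are in base $2$, and $\widetilde\CO$ hides polylogarithmic factors.

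\section{Preliminaries}

We first rescale the problem so that only $\kappa$ remains, and then collect three tools.

\subsection{The rescaled problem}

\begin{definition}
A \emph{model} is a triple $(M,A,\psi_0)$. Here $M(s)$, $s\in[0,1]$, is a piecewise continuous family of Hermitian matrices, $A$ is Hermitian, and $\norm{M(s)},\norm{A},\norm{\psi_0}\le1$. For real $x\in L^2[0,1]$ let $U(s)$ solve $U'=ix(s)M(s)U$ with $U(0)=I$, and put
\[
 \psi(s)=U(s)\psi_0,\qquad F(x)=\bra{\psi(1)}A\ket{\psi(1)},\qquad J(x)=F(x)-\norm{x}_2^2/\kappa .
\]
The model has \emph{$K$ slots} if $M$ is constant on each interval $((k-1)/K,k/K]$. A \emph{step function} is then a function that is constant on each slot.
\end{definition}

Setting $x(s)=Tu(Ts)$ and passing to the interaction picture turns \eqref{eq:tdse} and \eqref{eq:J} into the model
\begin{equation}\label{eq:model}
 M(s)=e^{isTH_0}\mu e^{-isTH_0},\qquad A=e^{iTH_0}Oe^{-iTH_0}.
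\end{equation}
In any model $|F|\le1$, and hence
\begin{equation}\label{eq:ball}
 J(x)\ge J(0)-a\quad\Longrightarrow\quad \norm{x}_1^2\le\norm{x}_2^2\le(2+a)\kappa .
\end{equation}
By Duhamel's formula, the propagators generated by $xM$ and $\tilde x\tilde M$ differ in norm by at most $\int\|xM-\tilde x\tilde M\|$. The family \eqref{eq:model} is $2T$-Lipschitz. Freezing it on $K$ slots therefore changes $F(x)$ by at most $4T\norm{x}_1/K$.

Define the costate $\chi(s)=U(s)U(1)^\dagger A\psi(1)$. The $L^2$ gradient of $F$ is $2\re\bra{\chi(s)}iM(s)\ket{\psi(s)}$. So $x$ is a critical point of $J$ exactly when
\begin{equation}\label{eq:pmp}
 x(s)=\tfrac\kappa2\nabla F(x)(s)=\kappa\re\bra{\chi(s)}iM(s)\ket{\psi(s)},
\end{equation}
and in that case $\norm{x}_\infty\le\kappa$. In a model with slots, $F(x)$ depends only on the slot averages of $x$. Then $J$ attains its maximum, and all its critical points are step functions.

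\subsection{Estimating correlation functions}

\begin{lemma}\label{lem:corr}
Let $W$ be a product of $\ell$ matrices from \eqref{eq:model}. Then $\bra{\psi_0}W\ket{\psi_0}$ can be estimated to error $\tau$, with failure probability $\nu$, using $2^{\CO(\ell)}\widetilde\CO(dT/\tau^{2})\log(2/\nu)$ queries and $\widetilde\CO(n)$ times as many gates.
\end{lemma}
\begin{proof}
We use three results of \cite{GSLW19}. Sparse access gives block-encodings of $H_0/d$, $\mu/d$ and $O/d$ with $\CO(1)$ queries. Uniform singular value amplification gives block-encodings of $\mu/2$ and $O/2$ to error $\tau'$ with $\CO(d\log(d/\tau'))$ queries. Hamiltonian simulation gives $e^{-itH_0}$, for $|t|\le T$, to error $\tau'$ with $\CO(dT+\log(1/\tau'))$ queries. With $\tau'=2^{-\CO(\ell)}\tau$, the product of these circuits encodes $2^{-\ell}W$ to error $2^{-\ell}\tau/2$. Repeating the Hadamard test $\CO(4^\ell\tau^{-2}\log(2/\nu))$ times gives the estimate.
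\end{proof}

\subsection{Products of random unitaries}

Unbiased errors in a product of unitaries add in quadrature; compare \cite{Cam19,CHKT21}.

\begin{lemma}\label{lem:random}
Let $G_1,\dots,G_N$ be fixed unitaries, and let $G_1',\dots,G_N'$ be independent random unitaries with $\norm{\E G_j'-G_j}\le\delta_j$. Then every fixed vector $v$ with $\norm{v}\le1$ satisfies
\[
 \E\norm{G_N'\cdots G_1'v-G_N\cdots G_1v}^2\le2\sum_j\delta_j .
\]
\end{lemma}
\begin{proof}
Write $G$ and $G'$ for the two products. The left side equals $2\re\langle Gv,(G-\E G')v\rangle$. By independence $\E G'=\E G_N'\cdots\E G_1'$, and telescoping gives $\norm{G-\E G'}\le\sum_j\delta_j$.
\end{proof}

The same bound applies to subproducts and to adjoints.

\subsection{Optimization in few variables}

\begin{lemma}[Renegar \cite{Ren92}]\label{lem:renegar}
Solvability over $\mathbb R^k$ of $a$ polynomial inequalities of degree at most $p\ge2$, with $b$-bit integer coefficients, can be decided in time $(ap)^{\CO(k)}\poly(b)$.
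\end{lemma}

\section{Quantum algorithm and complexity analysis}

The next three subsections describe the three stages. Only the first uses the quantum computer.

\subsection{Obtaining a reduced model}

Fix $R\ge1$. Draw $k$ from the Poisson distribution with mean $R$. Draw $k$ independent uniform points in $[0,1]$ and sort them as $s_1\le\dots\le s_k$. Put
\begin{equation}\label{eq:word}
 v=M(s_k)\cdots M(s_1)\psi_0,\qquad \Gamma=\E\,\ketbra{v}{v}.
\end{equation}
The matrix $\Gamma$ has trace at most $1$, and it dominates all reachable states.

\begin{lemma}\label{lem:gram}
If $\norm{x}_2\le R$, then $\ketbra{\psi(s)}{\psi(s)}\preceq e^{2R}\,\Gamma$ for all $s\in[0,1]$.
\end{lemma}
\begin{proof}
The tuple $(k,s_1,\dots,s_k)$ has density $e^{-R}R^k$ on the $k$-th ordered simplex. The Dyson series therefore reads $\psi(s)=\E[\beta v]$, where
\[
 \beta=e^R(i/R)^k\prod_{l=1}^kx(s_l)\,\mathbf 1[s_l\le s].
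\]
We have $\E|\beta|^2\le e^{2R}\,\E\big[(\norm{x}_2/R)^{2k}\big]\le e^{2R}$. By Cauchy--Schwarz, $|\braket{\phi}{\psi(s)}|^2\le e^{2R}\bra{\phi}\Gamma\ket{\phi}$ for every $\phi$.
\end{proof}

\begin{theorem}\label{thm:reduce}
There is a quantum algorithm that outputs a classical description of a model with $K=\CO(RT/\epsilon)$ slots and dimension $D=2^{\CO(R)}\epsilon^{-4}$. With probability at least $0.9$, its function $\widehat F$ satisfies
\[
 |\widehat F(x)-F(x)|\le\epsilon\qquad\text{for all $x$ with }\norm{x}_2\le R,
\]
where $F$ belongs to \eqref{eq:model}. The algorithm uses $2^{\CO(R)}\epsilon^{-\CO(1)}\widetilde\CO(dT^2)$ queries and $\widetilde\CO(n)$ times as many gates.
\end{theorem}
\begin{proof}
Freeze $M$ on $K=\lceil12RT/\epsilon\rceil$ slots, which costs an error $\epsilon/3$. From now on $M$, $\psi$ and $\Gamma$ refer to the frozen model. Put
\[
 \delta=\frac{\epsilon}{12R},\qquad \lambda=e^{-2R}\delta^2,\qquad D=\lceil30/\lambda^2\rceil .
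\]
Draw independent samples $v_1,\dots,v_D$ from \eqref{eq:word}, and let $S$ be the matrix with columns $v_a/\sqrt D$. Then $\E\|SS^\dagger-\Gamma\|_2^2\le1/D$. So, except with probability $1/30$, we have $\Gamma\preceq SS^\dagger+\lambda I$. Assume this, and define
\[
 B=S(S^\dagger S+\lambda I)^{-1/2},\qquad E=I-BB^\dagger=\lambda(SS^\dagger+\lambda I)^{-1}.
\]
Both are contractions. For $\norm{x}_2\le R$, Lemma~\ref{lem:gram} gives
\[
 \norm{E\psi(s)}^2\le e^{2R}\,\|E(SS^\dagger+\lambda I)E\|\le e^{2R}\lambda=\delta^2 .
\]
The reduced model is $(\widehat M,\widehat A,\widehat\psi_0)=(B^\dagger MB,\,B^\dagger AB,\,B^\dagger\psi_0)$. The vector $B^\dagger\psi$ satisfies
\[
 (B^\dagger\psi)'=ix\widehat M\,B^\dagger\psi+ixB^\dagger ME\psi .
\]
Hence the reduced state obeys $\|\widehat\psi(1)-B^\dagger\psi(1)\|\le R\delta$, and $\|B\widehat\psi(1)-\psi(1)\|\le(R+1)\delta$. Since $\widehat F$ is the expectation of $A$ in $B\widehat\psi(1)$, this step costs an error of at most $4R\delta=\epsilon/3$.

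It remains to compute the reduced model. It is a function of $S^\dagger S$, $S^\dagger AS$, $S^\dagger\psi_0$ and the $K$ matrices $S^\dagger M(s)S$. Their $\CO(KD^2)$ entries are correlation functions divided by $D$, or by $\sqrt D$ in the case of $S^\dagger\psi_0$. Since $\E2^k=e^R$, all samples have length at most $\ell_0=\lceil\log(30De^R)\rceil$, except with probability $1/30$. Apply Lemma~\ref{lem:corr} with $\ell\le2\ell_0+1$, error $\tau$ and total failure probability $1/30$. This gives each of these matrices and vectors to error $\tau$ in norm, and we may take the matrix estimates Hermitian.

The map $G\mapsto(G+\lambda I)^{-1/2}$ is $\CO(\lambda^{-3/2})$-Lipschitz in operator norm on $G\succeq-\lambda I/2$. So we obtain the reduced model to error $\CO(\tau/\lambda^2)$. Dividing by $1+\CO(\tau/\lambda^2)$ restores the norm bounds. If $\tau$ is a small constant times $\epsilon\lambda^2/R$, the resulting error in $\widehat F$ is at most $\epsilon/3$. Finally, $D$, $2^{\ell_0}$ and $1/\tau$ are all $2^{\CO(R)}\epsilon^{-\CO(1)}$, which gives the stated cost.
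\end{proof}

\subsection{Locating the critical points}

We now work classically with an explicit model of dimension $D$ with $K$ slots. The exponential factor in the running time must not depend on $D$ or $K$.

The search uses sequences of instantaneous pulses. Given Hermitian contractions $M_1,\dots,M_N$ and $\bm\theta\in\mathbb R^N$, put
\begin{gather*}
 U_j(\bm\theta)=e^{i\theta_jM_j}\cdots e^{i\theta_1M_1},\qquad
 \psi_j(\bm\theta)=U_j(\bm\theta)\psi_0,\qquad
 \chi_j(\bm\theta)=U_j(\bm\theta)U_N(\bm\theta)^\dagger A\psi_N(\bm\theta),\\
 g_j(\bm\theta)=\re\bra{\chi_j(\bm\theta)}iM_j\ket{\psi_j(\bm\theta)} .
\end{gather*}
The discrete form of \eqref{eq:pmp} is $\bm\theta=\frac\kappa N\bm g(\bm\theta)$. The following lemma says that $\widetilde\CO(\kappa)$ guessed bits halve the distance to any approximate solution. It is proved in Appendix~\ref{app:halve}.

\begin{lemma}\label{lem:halve}
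Let $N=2^L\ge\max\{16,\kappa\}$ and $1/N\le r\le30\sqrt\kappa$. Given $\bm c\in\mathbb R^N$, one can compute a list of $2^{\CO(\kappa L^3)}$ vectors, in time $2^{\CO(\kappa L^3)}\poly(D)$, with the following property. Every $\bm\theta^*$ with
\[
 \norm{\bm\theta^*-\bm c}_1\le r\qquad\text{and}\qquad\norm{\bm\theta^*-\tfrac\kappa N\bm g(\bm\theta^*)}_1\le r/8
\]
lies within $\ell_1$ distance $r/2$ of a vector on the list.
\end{lemma}

To make $N$ independent of $K$, we place the pulses at random times.

\begin{theorem}\label{thm:list}
Let $0<\rho\le1/2$. A randomized algorithm running in time $2^{\CO(\kappa\log^4(\kappa/\rho))}\poly(D,K)$ outputs a list of $2^{\CO(\kappa\log^4(\kappa/\rho))}$ step functions with the following property. For each critical point $x^*$ of $J$ with $\norm{x^*}_2^2\le2\kappa$, with probability at least $0.9$ some member of the list is within $L^2$ distance $\rho$ of $x^*$.
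\end{theorem}
\begin{proof}
Let $N=2^L$ be the least power of two above $(800\kappa^3/\rho)^2$. Draw $s_j$ independently and uniformly from $C_j=((j-1)/N,j/N]$, and put $M_j=M(s_j)$. For the analysis, put $\theta_j^*=x^*(s_j)/N$, and let $\psi^*,\chi^*$ be the state and costate of $x^*$.

Recall that $\norm{x^*}_\infty\le\kappa$. Both $\E e^{i\theta_j^*M_j}$ and the exact propagator across $C_j$ are within $\frac12(\kappa/N)^2$ of $I+i\int_{C_j}x^*M$. By Lemma~\ref{lem:random}, $\psi_j(\bm\theta^*)-\psi^*(j/N)$ has root mean square norm at most $\sqrt2\kappa/\sqrt N$. For the costate, apply the lemma to the forward evolution of $\psi_0$ and to the backward evolution of the fixed vector $A\psi^*(1)$. This gives twice that bound. Within $C_j$, each of $\psi^*$ and $\chi^*$ moves by at most $\kappa/N$. Thus
\[
 e_j\coloneqq\sup_{s\in C_j}\big(\norm{\psi_j(\bm\theta^*)-\psi^*(s)}+\norm{\chi_j(\bm\theta^*)-\chi^*(s)}\big)
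\]
satisfies $\E e_j^2\le49\kappa^2/N$. Also $\E\norm{\bm\theta^*}_1=\norm{x^*}_1\le\sqrt{2\kappa}$. By Markov's inequality, with probability at least $0.9$,
\begin{equation}\label{eq:good}
 \Big(\frac1N\sum_je_j^2\Big)^{1/2}\le\frac{32\kappa}{\sqrt N},\qquad \norm{\bm\theta^*}_1\le30\sqrt\kappa .
\end{equation}
Assume this, and put $r_0=32\kappa^2/\sqrt N$. Evaluating \eqref{eq:pmp} at the times $s_j$ gives
\[
 \norm{\bm\theta^*-\tfrac\kappa N\bm g(\bm\theta^*)}_1\le\frac\kappa N\sum_je_j\le r_0 .
\]
Start with the list $\{\bm0\}$ and $r=30\sqrt\kappa$. While $r\ge8r_0$, replace each member by its list from Lemma~\ref{lem:halve}, and halve $r$. After $\CO(L)$ rounds we have $2^{\CO(\kappa L^4)}$ vectors, and one of them satisfies $\norm{\bm\theta-\bm\theta^*}_1\le8r_0$.

Turn each listed vector into the control
\[
 x_{\bm\theta}(s)=\kappa\re\bra{\chi_j(\bm\theta)}iM(s)\ket{\psi_j(\bm\theta)},\qquad s\in C_j .
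\]
By \eqref{eq:pmp} and \eqref{eq:good}, $\norm{x_{\bm\theta^*}-x^*}_2\le r_0$. The maps $\psi_j$ and $\chi_j$ are $1$- and $2$-Lipschitz with respect to $\ell_1$. So the vector found above satisfies $\norm{x_{\bm\theta}-x^*}_2\le24\kappa r_0+r_0\le\rho$. Finally, average each $x_{\bm\theta}$ over the $K$ slots. This is an orthogonal projection that fixes $x^*$, so it does not increase the distance.
\end{proof}

\subsection{Reaching high accuracy}

Taking $\rho\approx\epsilon$ in Theorem~\ref{thm:list} would give a cost that is quasi-polynomial in $1/\epsilon$. We instead stop at a radius that depends only on $\kappa$, and finish with the next lemma. It is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
There is a radius $\rho(\kappa)\le1/2$ with $1/\rho(\kappa)=\CO(\kappa^2)$ such that the following holds. Given a step function within $L^2$ distance $\rho(\kappa)$ of a global maximizer of $J$, one can find a step function $x$ with $J(x)\ge\max J-\epsilon$ in time $2^{\CO(\kappa\log^22\kappa)}\poly(D,K,1/\epsilon)$.
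\end{lemma}

\subsection{Proof of the main theorem}

Algorithm~\ref{alg} combines the three stages.

\begin{algorithm}[ht]
\caption{Globally optimal quantum control}\label{alg}
Set $\kappa=T/\alpha$ and $R=\sqrt{3\kappa}$\;
Use Theorem~\ref{thm:reduce} with accuracy $\epsilon/3$ to obtain a reduced model with objective $\widehat J$\;
Use Theorem~\ref{thm:list} with $\rho=\rho(\kappa)$ to obtain a list of controls for this model\;
\For{each control on the list}{Run the procedure of Lemma~\ref{lem:local} with accuracy $\epsilon/6$, stopping at its time bound\;}
Among the results, select an $\hat x$ that maximizes $\widehat J$ up to $\epsilon/6$\;
Return $u(t)=\hat x(t/T)/T$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} solves Problem~\ref{prob} with probability at least $2/3$. It uses $2^{\CO(\sqrt\kappa)}\epsilon^{-\CO(1)}\widetilde\CO(dT^2)$ queries, $\widetilde\CO(n)$ times as many gates, and classical time $2^{\CO(\kappa\log^42\kappa)}\poly(T,1/\epsilon)$ after the measurements.
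\end{theorem}
\begin{proof}
By \eqref{eq:ball}, a maximizer of $\widehat J$ is a critical point of squared norm at most $2\kappa$. With probability at least $0.8$, the reduced model is accurate and the list contains a point within $\rho(\kappa)$ of this maximizer. Then $\widehat J(\hat x)\ge\max\widehat J-\epsilon/3$, and so $\norm{\hat x}_2\le R$ by \eqref{eq:ball}. Again by \eqref{eq:ball}, $J^*$ is the supremum of $J$ over the ball of radius $R$. On this ball $|J-\widehat J|\le\epsilon/3$. Hence $J(\hat x)\ge J^*-\epsilon$. The costs follow from the three stages, since $DK=2^{\CO(\sqrt\kappa)}\poly(T,1/\epsilon)$.
\end{proof}

Theorem~\ref{thm:reduce} accesses the system only through the correlation functions of a model with slots. The algorithm therefore also covers several controls and the open systems studied in \cite{He24}.

\begin{corollary}
Let $\dot\varrho=\mathcal L\varrho+i\sum_{b=1}^{n_c}u_b(t)[\mu_b,\varrho]$ with $\varrho(0)=\ketbra{\psi_0}{\psi_0}$, and let $J=\tr(O\varrho(T))-\alpha\sum_b\int u_b^2$. Here $\mu_b$ and $O$ are as in Problem~\ref{prob}, and $\mathcal L$ is a Lindbladian with $\norm{\mathcal L}_\diamond\le1$. Suppose that for $0\le t\le1$ we can implement $e^{t\mathcal L}$ to diamond error $\tau$ by a unitary circuit of size $\poly(n,1/\tau)$ with fresh ancillas. If $\kappa=n_cT/\alpha\ge1$, an $\epsilon$-optimal control can be found with $2^{\CO(\sqrt\kappa)}$ quantum and $2^{\CO(\kappa\log^42\kappa)}$ classical operations, each times $\poly(n,n_c,d,T,1/\epsilon)$.
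\end{corollary}
\begin{proof}
Split $[0,T]$ into $K_0$ equal steps. In each step apply $e^{\mathcal LT/K_0}$ and then the rotations $\exp(i\mu_b\int u_b)$, with integrals taken over that step. The splitting error of the step is $\CO((T/K_0+\sum_b\int|u_b|)^2)$. For controls with penalty at most $3$, Cauchy--Schwarz bounds the total error by $\CO((T^2+\kappa)/K_0)$. Take $K_0$ to be a large constant times $(T^2+\kappa)/\epsilon$, and replace each drift step by its circuit, with $\tau$ a small constant times $\epsilon/K_0$.

In the interaction picture of these circuits we obtain a model with $K=n_cK_0$ slots, in which $x$ equals $K$ times the rotation angle. The penalty of $u$ is at least $\norm{x}_2^2/\kappa$, with equality if $u$ is constant on steps. Correlation functions are estimated as in Lemma~\ref{lem:corr}, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\section{Lower bounds}

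\subsection{Addressing many qubits with one control}

The hard instances must have time-independent $H_0$ and $\mu$. We use a clock that moves around a circle and couples the control to $m$ qubits in turn.

Fix an integer $k\ge1$. Fix two nonzero, nonnegative, piecewise polynomial $C^k$ functions: $w\le1$ supported in $[1/4,3/4]$, and $b$ supported in $[-1,1]$ with $\int b^2=1$. Implied constants in this section may depend on these choices. For $0<\nu\le1/(4m)$, define on $\mathbb R/\mathbb Z$
\[
 w_j(\varphi)=w(m\varphi-j+1)\quad(0\le\varphi\le1),\qquad b_\nu(\varphi)=\nu^{-1/2}b(\varphi/\nu)\quad(|\varphi|\le1/2).
\]
On $L^2(\mathbb R/\mathbb Z)\otimes(\mathbb C^2)^{\otimes m}$, let $p=-i\partial_\varphi$ and $\mu_\infty=\sum_{j=1}^mw_j(\varphi)Y_j$, where $Y_j$ is the Pauli matrix on qubit $j$. The $w_j$ have disjoint supports, so $\norm{\mu_\infty}\le1$. Let $\Pi$ project onto $|p|\le T$. Our instance lives on the range of $\Pi$:
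\[
 H_0=\Pi p/T,\qquad \mu=\Pi\mu_\infty\Pi,\qquad \psi_0\propto\Pi(b_\nu\otimes\ket{0^m}),\qquad O=I\otimes O',
\]
where $O'$ is a diagonal contraction. In the Fourier basis, padded with zeros, it has $n=m+\CO(\log 2T)$ and $d=\CO(mT)$. The entries of $H_0$, $\mu$ and $\psi_0$ are computable in polynomial time.

Write $\ket{\bm\theta}=\bigotimes_je^{i\theta_jY}\ket0$ and $f(\bm\theta)=\bra{\bm\theta}O'\ket{\bm\theta}$. Without the projection, the Schr\"odinger equation in rescaled time is $\partial_s\Psi=-\partial_\varphi\Psi+ix\mu_\infty\Psi$. Its solution is
\[
 \Psi(s,\varphi+s)=b_\nu(\varphi)\ket{\bm\theta(s,\varphi)},\qquad \theta_j(s,\varphi)=\int_0^sx(s')\,w_j(\varphi+s')\dd s' .
\]

\begin{lemma}\label{lem:clock}
For every control $x$,
\[
 \Big|F(x)-\int b_\nu(\varphi)^2f(\bm\theta(1,\varphi))\dd\varphi\Big|\le2(\norm{x}_1+2)\,T^{-k}\sup_s\|\partial_\varphi^k\Psi(s)\| .
\]
\end{lemma}
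\begin{proof}
Let $\tau=\sup_s\norm{(I-\Pi)\Psi(s)}$. By Parseval's identity, $\tau\le T^{-k}\sup_s\|\partial^k_\varphi\Psi(s)\|$. The vector $\Pi\Psi$ starts within $\tau$ of $\psi_0$, and it solves the projected equation with the source term $ix\Pi\mu_\infty(I-\Pi)\Psi$. By Duhamel's formula, the final state of the instance is within $(\norm{x}_1+2)\tau$ of $\Psi(1)$. The integral in the statement is the expectation of $O$ in $\Psi(1)$.
\end{proof}

\subsection{The number of queries}

\begin{theorem}\label{thm:query}
For every $\gamma\in(0,1]$ there are $c,\kappa_0>0$ with the following property. Whenever $\kappa_0\le\kappa\le T^{2-\gamma}$, a quantum algorithm that solves Problem~\ref{prob} with $\epsilon=1/4$ and probability $2/3$ needs $2^{c\sqrt\kappa}$ queries to $\mathcal P_O$. This holds on instances with $n,d\le\poly(T)$ in which $H_0$, $\mu$ and $\psi_0$ are known.
\end{theorem}
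\begin{proof}
Take $k=\lceil2/\gamma\rceil$, $m=\lfloor c_1\sqrt\kappa\rfloor$ with a small constant $c_1$, and $\nu=1/(4m)$. Let $O'=\ketbra{z}{z}$ for an unknown $z\in\{0,1\}^m$.

Consider the control equal to $z_j\pi m/(2\int w)$ on $((j-1)/m,j/m]$. Its penalty is $\CO(m^2/\kappa)=\CO(c_1^2)$. For $|\varphi|\le\nu$, the function $s'\mapsto w_j(\varphi+s')$ vanishes outside this interval. Hence $\theta_j(1,\varphi)=z_j\pi/2$ and $f(\bm\theta(1,\varphi))=1$.

At any time $s$, only the angle of the current interval depends on $\varphi\in[-\nu,\nu]$, and its $l$-th derivative is $\CO(m^l)$. The $l$-th derivative of $b_\nu$ has $L^2$ norm $\CO(m^l)$. So $\|\partial_\varphi^k\Psi(s)\|=\CO(m^k)$. Since $m\le c_1T^{1-\gamma/2}$, the error in Lemma~\ref{lem:clock} is $\CO(m^{k+1}/T^k)=\CO(c_1^{k+1})$. For small $c_1$ we conclude that $J^*\ge3/4$.

A correct output therefore has $F\ge J\ge1/2$. Evolve under this control, which needs no query to $\mathcal P_O$, and measure the $m$ qubits. Altogether we find $z$ with probability at least $1/3$. A query to $\mathcal P_O$ can be simulated with $\CO(1)$ queries to the indicator function of $z$. Finding one marked item among $2^m$ with constant probability needs $\Omega(2^{m/2})$ such queries \cite{BBBV97}.
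\end{proof}

\subsection{The running time}

\begin{theorem}\label{thm:time}
Suppose that a quantum algorithm solves Problem~\ref{prob} in time $2^{o(\kappa)}\poly(n,d,T,1/\epsilon)$. Then the independence number of an $m$-vertex graph can be computed in quantum time $2^{o(m)}$. Consequently, by the reductions of \cite{IPZ01}, 3-SAT has subexponential-time quantum algorithms.
\end{theorem}
\begin{proof}
Let the graph have adjacency matrix $G$ and independence number $\iota$. The Motzkin--Straus theorem \cite{MS65} states that the minimum of $\bm y^{\mathsf T}(I+G)\bm y$ over probability vectors is $1/\iota$. For $z\in\{0,1\}^m$, let $e(z)$ count the edges inside the support of $z$. Put $\delta=m^{-6}$ and
\[
 \bra zO'\ket z=\begin{cases}\frac14\big[(1+\delta)|z|-\frac23e(z)\big],&|z|\le2,\\0,&|z|\ge3,\end{cases}
 \qquad \Phi(\bm\theta)=f(\bm\theta)-\tfrac14\norm{\bm\theta}_2^2 .
\]
The function $\Phi$ can be evaluated in polynomial time.

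We first compute $\max\Phi$. In the state $\ket{\bm\theta}$ the bits $z_j$ are independent, with means $y_j=\sin^2\theta_j$. Let $S=\sum_jy_j$. The series of $\arcsin^2$ gives $\theta_j^2\ge y_j+y_j^2/3$, with equality up to $\CO(y_j^3)$ when $|\theta_j|\le\pi/2$. Also $4f\le(1+\delta)S$. Thus $4\Phi\le\delta S-S^2/(3m)$. Since $\Phi(\bm0)=0$, the maximum lies in the region $S\le3m\delta$. As $\Pr[|z|\ge3]\le S^3$, in this region and for $|\theta_j|\le\pi/2$ we have
\[
 4\Phi(\bm\theta)=\delta S-\tfrac13\bm y^{\mathsf T}(I+G)\bm y+\CO(m^5\delta^3).
\]
For fixed $S$, the largest value of the main term is $\delta S-S^2/(3\iota)$. This is maximal at $S=3\iota\delta/2$, so
\begin{equation}\label{eq:ms}
 \max\Phi=\tfrac3{16}\,\delta^2\big(\iota+\CO(1/m)\big).
\end{equation}

Now take $k=1$ and $\kappa=4m/\int w^2=\Theta(m)$. Write $\bm\theta(x)=\bm\theta(1,0)$. The $w_j$ are orthogonal with $\norm{w_j}_2^2=4/\kappa$. Hence $\norm{x}_2^2/\kappa\ge\frac14\norm{\bm\theta(x)}_2^2$, with equality on the span of the $w_j$, where $\bm\theta(x)$ takes all values.

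For $\norm{x}_2^2\le3\kappa$ we have $\sum_j|\partial_\varphi\theta_j|=\CO(m\norm{x}_1)=\CO(m^{3/2})$. So Lemma~\ref{lem:clock} gives
\[
 |F(x)-f(\bm\theta(x))|=\CO\big(m^{3/2}\nu+\sqrt m\,(\nu^{-1}+m^{3/2})/T\big).
\]
Put $\epsilon=\delta^3$. Choose $1/\nu$ and then $T$, both polynomial in $m$, so that this error is at most $\epsilon$, and set $\alpha=T/\kappa$. A maximizer of $\Phi$ is realized by a control with $\norm{x}_2^2\le\kappa$, so $J^*\ge\max\Phi-\epsilon$. An $\epsilon$-optimal control $\hat x$ has $\norm{\hat x}_2^2\le3\kappa$ by \eqref{eq:ball}, so
\[
 \Phi(\bm\theta(\hat x))\ge J(\hat x)-\epsilon\ge\max\Phi-3\epsilon .
\]
For large $m$, \eqref{eq:ms} then determines $\iota$ by rounding. All four oracles can be implemented to the required precision in time $\poly(m)$.
\end{proof}

\subsection{The need for a quantum computer}

\begin{theorem}\label{thm:bqp}
Problem~\ref{prob} with $\kappa=1$, $\epsilon=1/20$, $d=\CO(1)$ and polynomially bounded $T$ is BQP-hard.
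\end{theorem}
\begin{proof}
Let $V_\ell\cdots V_1$ be a circuit of 2-qubit gates whose output qubit has $\zeta=\langle Z\rangle$ with $|\zeta|\ge1/3$. Deciding the sign of $\zeta$ is BQP-complete. Following \cite{Per85}, put
\[
 H_0=\frac1\ell\sum_{t=1}^\ell\sqrt{t(\ell+1-t)}\,\big(\ketbra{t}{t-1}\otimes V_t+\mathrm{h.c.}\big).
\]
Conjugation by $\sum_t\ketbra{t}{t}\otimes V_t\cdots V_1$ turns $H_0$ into $2/\ell$ times the $x$-component of a spin $\ell/2$. So $\norm{H_0}=1$. Starting from clock value $0$, evolution for time $T=\pi\ell/2$ runs the circuit exactly.

Add one qubit in the state $\ket0$. Let $\mu$ be $Y$ on this qubit, and let $O=-Z\otimes X$ on the output qubit and the new qubit. Then $F=\zeta\sin2\theta$, where $\theta=\int u$. With $\alpha=T$, a constant control gives $J^*\ge\frac13\sin\frac23-\frac19>0.09$. Every $\epsilon$-optimal control therefore has $\zeta\sin2\theta>0$, which reveals the sign of $\zeta$.
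\end{proof}

\appendix

\section{The proof of Lemma~\ref{lem:halve}}\label{app:halve}

\begin{proof}
Fix $\bm\theta^*$ as in the statement. We show that a vector within $r/2$ of $\bm\theta^*$ is determined by two short descriptions, $\bm y$ and $Z$. The algorithm enumerates all such descriptions. Put
\[
 m=\lceil900\kappa L^2\rceil,\qquad h=r/m,\qquad \sigma^2=r^2/m,\qquad \eta=r/(8\kappa),\qquad q=4L(L+1).
\]
Then $h\le\sigma\le1/4$.

\medskip\noindent
\emph{Step 1: sparse rounding.}
Round each $\theta_j^*-c_j$, independently and without bias, to one of the two adjacent multiples of $h$. Call the result $y_j-c_j$, and put $\xi_j=y_j-\theta_j^*$ and $v_j=\E\xi_j^2$. Since $0$ is a multiple of $h$, rounding never reverses a sign, and $v_j\le h|\theta_j^*-c_j|$. Hence
\[
 \E\xi_j=0,\qquad|\xi_j|\le h,\qquad\sum_jv_j\le\sigma^2,\qquad\E\norm{\bm y-\bm c}_1\le r .
\]

\medskip\noindent
\emph{Step 2: the moving frame of $\bm y$.}
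Write $U_j=U_j(\bm y)$, and define
\[
 \widetilde M_j=U_j^\dagger M_jU_j=U_{j-1}^\dagger M_jU_{j-1},\qquad
 a_j=U_j^\dagger\psi_j(\bm\theta^*),\qquad b_j=U_j^\dagger\chi_j(\bm\theta^*),\qquad b_-=\chi_0(\bm y).
\]
Then $a_0=\psi_0$, and
\begin{equation}\label{eq:frame}
 g_j(\bm\theta^*)=\re\bra{b_j}i\widetilde M_j\ket{a_j},\qquad g_j(\bm y)=\re\bra{b_-}i\widetilde M_j\ket{\psi_0}.
\end{equation}
We have $\|\E e^{iy_jM_j}-e^{i\theta_j^*M_j}\|\le v_j/2$. For $l<j$, we also have $\norm{a_j-a_l}=\|\psi_j(\bm\theta^*)-U_jU_l^\dagger\psi_l(\bm\theta^*)\|$, and likewise for $b$ with $\chi$ in place of $\psi$. The vectors $\psi_l(\bm\theta^*)$ and $\chi_l(\bm\theta^*)$ are not random, so Lemma~\ref{lem:random} gives
\[
 \E\norm{a_j-a_l}^2\le\sum_{l<t\le j}v_t,\qquad \E\norm{b_j-b_l}^2\le\sum_{l<t\le j}v_t .
\]
Applying that lemma forward to $\psi_0$ and backward to $A\psi_N(\bm\theta^*)$ gives $\E\norm{b_0-b_-}^2\le4\sigma^2$.

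For each dyadic subinterval $\mathcal I=(l,j]$ of $(0,N]$ of integer length, put $\Delta_{\mathcal I}=\ketbra{a_j}{b_j}-\ketbra{a_l}{b_l}$. Add one more index $\star$, with $\Delta_\star=\ketbra{\psi_0}{b_0-b_-}$. Note that $\norm{\Delta_{\mathcal I}}_1\le\norm{a_j-a_l}+\norm{b_j-b_l}$. Summing over the $L+1$ dyadic levels and $\star$, we get
\begin{equation}\label{eq:var}
 \E\sum_{\mathcal I}\norm{\Delta_{\mathcal I}}_1^2\le4(L+2)\sigma^2 .
\end{equation}

\medskip\noindent
\emph{Step 3: a subspace of dimension $2^q$.}
Let $P$ project onto the span of the vectors $\widetilde M_{j_k}\cdots\widetilde M_{j_1}\psi_0$ with $0\le k\le4L$. It is determined by $\bm y$, and its rank is at most $(2N)^{4L}=2^q$. We claim that
\begin{equation}\label{eq:tail}
 \E\norm{(I-P)a_j}\le N^{-4}.
\end{equation}
Indeed, $a_j=e^{-i\xi_j\widetilde M_j}a_{j-1}$. For complex $z$, define $a_j(z)=e^{-iz\xi_j\widetilde M_j}a_{j-1}(z)$ with $a_0(z)=\psi_0$, keeping the same matrices $\widetilde M_j$. Then
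\[
 \norm{a_j(z)}^2=\bra{a_{j-1}(z)}e^{2\,\mathrm{Im}(z)\,\xi_j\widetilde M_j}\ket{a_{j-1}(z)} .
\]
Both $\widetilde M_j$ and $a_{j-1}(z)$ depend only on $\xi_1,\dots,\xi_{j-1}$. For $|z|=2$ the exponent has norm at most $4h\le1$. Using $e^t\le1+t+t^2$ on $[-1,1]$ and averaging over $\xi_j$, we find
\[
 \E\norm{a_j(z)}^2\le(1+16v_j)\,\E\norm{a_{j-1}(z)}^2\le\dots\le e^{16\sigma^2}\le e .
\]
Expand $a_j(z)=\sum_kz^ka_j^{(k)}$. Parseval's identity on $|z|=2$ gives $\sum_k4^k\,\E\|a_j^{(k)}\|^2\le e$. The coefficients with $k\le4L$ lie in the range of $P$. By Cauchy--Schwarz,
\[
 \E\Big\|\sum_{k>4L}a_j^{(k)}\Big\|^2\le e\sum_{k>4L}4^{-k}\le N^{-8}.
\]
Since $a_j=a_j(1)$, this proves \eqref{eq:tail}.

By Step 1, \eqref{eq:var}, \eqref{eq:tail} and Markov's inequality, some outcome $\bm y$ satisfies
\begin{equation}\label{eq:y}
 \norm{\bm y-\bm c}_1\le4r,\qquad\sum_{\mathcal I}\norm{\Delta_{\mathcal I}}_1^2\le16(L+2)\sigma^2,\qquad\sum_{j=1}^N\norm{(I-P)a_j}\le4N^{-3}.
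\end{equation}
Fix such a $\bm y$.

\medskip\noindent
\emph{Step 4: describing the gradient by few corrections.}
For tuples of matrices $Z=(Z_{\mathcal I})$ with the same index set as $\Delta$, define
\[
 \langle Z,\Delta\rangle=\re\sum_{\mathcal I}\tr(Z_{\mathcal I}\Delta_{\mathcal I}),\qquad \mathcal E(Z)=\frac12\sum_{\mathcal I}\norm{Z_{\mathcal I}}_q^2 .
\]
The binary expansion of $j$ partitions $(0,j]$ into at most $L$ dyadic intervals. Let $Z^{(j)}$ equal $i\widetilde M_jP$ at these indices and at $\star$, and zero elsewhere. The corresponding $\Delta_{\mathcal I}$ sum to $\ketbra{a_j}{b_j}-\ketbra{\psi_0}{b_-}$. So by \eqref{eq:frame} and $P\psi_0=\psi_0$,
\begin{equation}\label{eq:lin}
 \big|g_j(\bm\theta^*)-g_j(\bm y)-\langle Z^{(j)},\Delta\rangle\big|\le\norm{(I-P)a_j}.
\end{equation}
The rank bound gives $\|\widetilde M_jP\|_q\le2$, and hence $\mathcal E(Z^{(j)})\le2(L+1)$.

For $q\ge2$, the smoothness inequality of Ball, Carlen and Lieb \cite{BCL94} gives
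\[
 \tfrac12\big(\norm{X+Y}_q^2+\norm{X-Y}_q^2\big)\le\norm{X}_q^2+(q-1)\norm{Y}_q^2
\]
for all matrices $X,Y$. With $\Lambda=2q(L+1)$, the function $t\mapsto\mathcal E(Z+tZ^{(j)})-\Lambda t^2$ is therefore concave. It is also differentiable. Let $\ell_j(Z)$ be its derivative at $t=0$. Then
\begin{equation}\label{eq:smooth}
 \mathcal E(Z+tZ^{(j)})\le\mathcal E(Z)+t\,\ell_j(Z)+\Lambda t^2 .
\end{equation}
The number $\ell_j(Z)$ can be computed from $\bm y$ and $Z$ alone.

Start from $Z=0$. As long as some $j$ has $|\ell_j(Z)-\langle Z^{(j)},\Delta\rangle|>\eta$, add $\pm\frac\eta{2\Lambda}Z^{(j)}$ to $Z$, with sign opposite to that of this difference. By \eqref{eq:smooth}, each step lowers $\mathcal E(Z)-\langle Z,\Delta\rangle$ by at least $\eta^2/(4\Lambda)$. This quantity starts at $0$. Since $|\tr(Z_{\mathcal I}\Delta_{\mathcal I})|\le\norm{Z_{\mathcal I}}_q\norm{\Delta_{\mathcal I}}_1$, it is never below $-\frac12\sum\norm{\Delta_{\mathcal I}}_1^2\ge-8(L+2)\sigma^2$. So the process stops after at most
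\[
 m'=\big\lceil32\Lambda(L+2)\sigma^2/\eta^2\big\rceil=\CO(L^4\kappa^2/m)=\CO(\kappa L^2)
\]
steps. For the final $Z$, put $c_j'=\frac\kappa N\big(g_j(\bm y)+\ell_j(Z)\big)$. The hypothesis on $\bm\theta^*$, together with \eqref{eq:y} and \eqref{eq:lin}, yields
\[
 \norm{\bm c'-\bm\theta^*}_1\le\frac r8+\kappa\eta+\frac\kappa N\cdot4N^{-3}\le\frac r4+4N^{-3}\le\frac r3 .
\]

\medskip\noindent
\emph{Step 5: enumeration.}
The vector $(\bm y-\bm c)/h$ is integral with $\ell_1$ norm at most $4m$. So there are at most $(2N+1)^{4m}$ choices of $\bm y$. For each of them there are at most $(2N+1)^{m'}$ sequences of signed steps that can produce $Z$. We list $\bm c'$ for all these choices. This gives $2^{\CO(\kappa L^3)}$ vectors, each computable in time $2^{\CO(q)}\poly(D,\kappa)$.

The margin between $r/3$ and $r/2$ absorbs rounding errors. The only operation that is not Lipschitz is forming $P$. We use only its rank and the fact that it nearly fixes $\psi_0$ and the $a_j$. The truncated series for $a_j$ combines the spanning vectors with coefficients of total size at most $e^{\norm{\bm\xi}_1}\le e^{5r}$. We may therefore round the spanning vectors to $\poly(\kappa,L,\log D)$ bits and compute the projector onto their span exactly.
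\end{proof}

\section{The proof of Lemma~\ref{lem:local}}\label{app:local}

We first bound the number of directions in which $F$ has substantial curvature.

\begin{lemma}\label{lem:hess}
Let $\ell_0=\lceil\log(64\kappa)\rceil$ and $k_0=\lceil64\kappa\ell_0\rceil$. In any model and at any real $x$, the operator $\nabla^2F(x)$ on $L^2[0,1]$ has at most $k_0$ eigenvalues of modulus above $1/(8\kappa)$.
\end{lemma}
\begin{proof}
Put $\phi(s)=U(s)^\dagger M(s)\psi(s)$ and $\omega(s)=2U(1)^\dagger AU(1)\phi(s)-2U(s)^\dagger M(s)\chi(s)$. Then $\norm{\phi(s)}\le1$ and $\norm{\omega(s)}\le4$. The second-order Dyson expansion shows that $\nabla^2F(x)$ has the symmetric kernel equal to $\re\braket{\omega(s)}{\phi(s')}$ for $s>s'$.

Remove from $[0,1]^2$ the diagonal dyadic squares of side $2^{-\ell_0}$. They contribute a block diagonal operator of norm at most $4\cdot2^{-\ell_0}\le1/(16\kappa)$. What remains of the triangle $s>s'$ consists of $2^{\ell-1}$ squares of side $2^{-\ell}$ for each $\ell\in[\ell_0]$. On each such square the operator is a product of two Hilbert--Schmidt operators, with norms at most $4\cdot2^{-\ell/2}$ and $2^{-\ell/2}$. So it has trace norm at most $4\cdot2^{-\ell}$. These squares and their mirror images together have trace norm at most $4\ell_0$. Their sum therefore has at most $k_0$ singular values above $1/(16\kappa)$. Weyl's inequality completes the proof.
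\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We work in the $K$-dimensional space of step functions with the $L^2$ norm. The formula $F(x)=\bra{\psi_0}U(1)^{-1}AU(1)\ket{\psi_0}$ extends $F$ to an entire function on its complexification, with $|F(x)|\le e^{2\norm{\mathrm{Im}\,x}_2}$. We extend the penalty and the gradient using the bilinear pairing $\int xy$. By Cauchy's estimates, $\nabla^2F$ is Lipschitz on $\norm{\mathrm{Im}\,x}_2\le1$ with an absolute constant. Choose $r=c/\kappa\le1/4$ with $c$ so small that $\nabla^2F$ changes by at most $1/(4\kappa)$ within distance $2r$ of any real point. Put
\[
 \rho=\rho(\kappa)=r/(100\sqrt{k_0}).
\]
Let $x_0$ be the given point, and let $x^*$ be a maximizer with $\norm{x^*-x_0}_2\le\rho$.

\medskip\noindent
\emph{Eliminating the concave directions.}
By Lemma~\ref{lem:hess}, an approximate diagonalization gives a real subspace $V$ of dimension $k\le k_0$ such that the projector $Q$ onto $V^\perp$ satisfies $\norm{Q\nabla^2F(x_0)}\le1/(4\kappa)$. For $z$ and $w$ of norm at most $r$ in the complexifications of $V$ and $V^\perp$, define
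\[
 \mathcal T_z(w)=Q\big(\tfrac\kappa2\nabla F(x_0+z+w)-x_0\big).
\]
In this region $\norm{Q\nabla^2F}\le1/(2\kappa)$, so $\mathcal T_z(w)$ is $\frac14$-Lipschitz in $z+w$. Write $x^*=x_0+z^*+w^*$. By \eqref{eq:pmp}, $w^*=\mathcal T_{z^*}(w^*)$. Hence $\norm{\mathcal T_z(w)}_2\le\rho+\frac14(2r+\rho)\le r$.

So $\mathcal T_z$ is a contraction of the ball of radius $r$. Its fixed point $w(z)$ is the uniform limit of the iterates starting from $0$, with geometric convergence. In particular $w(z)$ is holomorphic, it is real for real $z$, and $w(z^*)=w^*$.

In orthonormal coordinates on $V$, put $\mathcal J(z)=J(x_0+z+w(z))$. This function is holomorphic on the polydisc of radius $100\rho$. It is bounded there by an absolute constant $C$, because $\norm{x_0}_2\le\sqrt{2\kappa}+\rho$. Its maximum on the real cube $[-\rho,\rho]^k$ is $\mathcal J(z^*)=\max J$.

\medskip\noindent
\emph{Optimizing over the remaining directions.}
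Interpolate $\mathcal J$ on the cube at $p+1$ Chebyshev nodes per axis. In one variable, the remainder formula and Cauchy's estimates bound the error by $C(2/99)^{p+1}$. The Lebesgue constant is at most $p+1$. Treating one variable at a time, and using $t^k\le k!\,e^t$, the total error is at most
\[
 Ck(p+1)^k\,49^{-p-1}\le Ck\cdot k!\,(e/49)^{p+1}.
\]
This is below $\epsilon/8$ for some $p=\CO(k_0\log k_0+\log(1/\epsilon))$. Computing the values at the nodes to $\poly(p)$ bits gives a rational polynomial of total degree at most $kp$ that is within $\epsilon/4$ of $\mathcal J$ on the cube.

Now use Lemma~\ref{lem:renegar}, bisecting first on the value of this polynomial and then on the coordinates. After $\poly(p)$ calls we have a point $z$ that maximizes the polynomial on the cube up to $\epsilon/4$. We output $x_0+z+w(z)$, computed accurately enough to lose at most $\epsilon/4$ more. Its value is at least $\max J-\epsilon$.

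The running time is $(k_0p)^{\CO(k_0)}\poly(D,K)$. Apply $p^a\le a!\,e^p$ with $a=\CO(k_0)$. This gives
\[
 (k_0p)^{\CO(k_0)}\le2^{\CO(k_0\log k_0)}e^p=2^{\CO(\kappa\log^22\kappa)}\epsilon^{-\CO(1)},
\]
where the exponent of $1/\epsilon$ is an absolute constant.
\end{proof}

\end{document}
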